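\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bC}{\mathbf C}
\newcommand{\bG}{\mathbf G}\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}
\newcommand{\bM}{\mathbf M}\newcommand{\bN}{\mathbf N}\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}\newcommand{\bR}{\mathbf R}\newcommand{\bS}{\mathbf S}
\newcommand{\bU}{\mathbf U}\newcommand{\bW}{\mathbf W}\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}\newcommand{\bZ}{\mathbf Z}
\newcommand{\bL}{\boldsymbol\Lambda}\newcommand{\bD}{\boldsymbol\Delta}
\newcommand{\bSig}{\boldsymbol\Sigma}
\newcommand{\bh}{\mathbf h}\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}
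\newcommand{\bz}{\mathbf z}\newcommand{\bg}{\mathbf g}\newcommand{\bq}{\mathbf q}

\title{Gaussian Matrices Are Asymptotically Optimal for Uniform Recovery\\ of Sparse Signals with Long Blocks via Concave Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Block zero-point attracting projection (BZAP) seeks a block-sparse signal by minimizing a concave cost of the block norms over the solution space. We ask how many measurements make every signal the global minimizer when the matrix may be designed freely. The signals have at most $K$ nonzero blocks out of $N$, each of length $D$ and norm at least $b$. For each fixed nondecreasing concave cost $F$ that vanishes at least like a power at zero, we give an explicit constant $c(F,b)$ such that every matrix needs $(c(F,b)-o(1))KD$ rows as $K$, $D$ and $N/K$ tend to infinity. Gaussian matrices attain this bound when $\log(N/K)=o(D)$. For the BZAP cost, under the amplitude condition of its known stability theorem, the constant is $9/4$. It falls to the information-theoretic value $2$ exactly when $b$ is at least $(1+\sqrt2)/2$ times the saturation point of the cost. For $l_{2,1/2}$ minimization it is $1+2/\sqrt3$.
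\end{abstract}

\section{Introduction}
Block compressed sensing \cite{EM} concerns the recovery of a signal $\bar\bx\in\R^{ND}$ from $\by=\bA\bar\bx\in\R^m$, where $\bar\bx$ consists of $N$ blocks of length $D$ and at most $K$ blocks are nonzero. For $N\ge2K$, telling all such signals apart requires $m\ge2KD$. For a generic matrix with that many rows, minimizing the number of nonzero blocks succeeds. Practical methods replace this count by a continuous cost:
\begin{equation}\label{prob}
\min\ J(\bx)=\sum_{j=1}^NF(\|\bx_j\|)\qquad\text{s.t.}\quad\bA\bx=\by .
\end{equation}

Liu, Jin and Gu \cite{LJG} proposed the block zero-point attracting projection (BZAP) algorithm for (\ref{prob}), with a function $F$ that saturates at $1/\alpha$. They proved that the minimizer in a small ball around $\bar\bx$ is stable under noise, provided that the nonzero blocks have norm above $1/\alpha$ and the columns on the support are independent. This local statement needs only $KD$ measurements. It leaves open how many are needed to remove the ball, and how much could be saved by a better matrix or a better $F$.

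Precise thresholds have mostly been studied for random matrices; see \cite{SPH,Stojnic} for $l_{2,1}$ minimization and \cite{WXT} for scalar $l_p$ minimization. Null space conditions for general scalar costs are developed in \cite{GN,LJG2}. For arbitrary matrices, packing arguments give lower bounds of the correct order \cite{FPRU,ADR,DU}. For example, Ayaz, Dirksen and Rauhut \cite[Theorem 2.4]{ADR} show that $l_{2,1}$ recovery with $K=4k$ requires $m\ge c_1k\log(N/(32k))+c_3kD$, with $c_1\approx0.46$ and $c_3\approx0.18$. When $D\gg\log(N/K)$ this is weaker than $2KD$. We know of no published bound for all matrices that improves on $2KD$ in this regime. That leaves room for designed matrices, and long blocks do permit algebraic constructions such as \cite{IM}.

In this paper we show that design gains nothing to leading order. Fix a nondecreasing concave $F$ that vanishes at least like a power at zero, and a lower bound $b\ge0$ on the nonzero block norms. Let $K,D,N/K\to\infty$. Then every matrix that recovers all these signals through (\ref{prob}) has at least $(c(F,b)-o(1))KD$ rows, with $c(F,b)$ given by (\ref{c}) below. Gaussian matrices match this if $\log(N/K)=o(D)$. The Gaussian half is a short application of Gordon's inequality \cite{Gordon}. The main work is the lower bound, which rests on a property of all null spaces: they contain vectors at least as concentrated as the vectors with two block amplitudes found in a Gaussian null space.

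Several tools are borrowed. We use a matrix scaling of the type of Tyler \cite{Tyler} and Forster \cite{Forster}, Maurey's sampling argument \cite{Pisier}, a density increment, and the Efron--Stein inequality \cite{BLM}. Following a resolvent trace as one block changes is familiar from random matrix theory and from the barrier method \cite{BSS}. The blocks of an arbitrary matrix are not interchangeable, and we deal with this by letting a fixed point decide which blocks will be large.

Section 2 defines the costs and the constant $c(F,b)$. Section 3 states the two theorems and derives the measurement threshold from the null space theorem, which is proved in Section 4. Section 5 compares particular costs, and Section 6 concludes.

\textbf{Notation.} Vectors and matrices are real, and $\bA^*$ is the transpose. The $j$th column block of $\bA$ is $\bA_j$, the $j$th diagonal block of $\bX$ is $\bX_{jj}$, and $\bx_T$ keeps the blocks indexed by $T$. The projection onto these blocks is $\bI_T$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_{\rm F}$. As in \cite{LJG}, $\|\bx\|_{2,q}=\sum_j\|\bx_j\|^q$, with no root taken; it is subadditive for $q\le1$. A symmetric matrix has positive and negative parts $\bX_\pm\succeq0$, with $\bX=\bX_+-\bX_-$.

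\section{Block Cost Functions}
Call $F:[0,\infty)\to[0,\infty)$ \emph{admissible} if it is concave, nondecreasing and not identically zero, $F(0)=0$, and $F(w)=O(w^p)$ as $w\to0$ for some $p\in(0,1]$. Examples are $w^p$, $\log(1+w)$, and the BZAP cost
\begin{equation}\label{Fa}
F_\alpha(w)=\begin{cases}2\alpha w-\alpha^2w^2,&w\le1/\alpha,\\ 1,&w>1/\alpha,\end{cases}
\end{equation}
also known as the minimax concave penalty \cite{Zhang}. For admissible $F$, the ratio $F(w)/w$ is positive and nonincreasing, and $F$ is subadditive.

For $b\ge0$, let $\mathcal X_b$ be the set of signals with at most $K$ nonzero blocks, each of norm at least $b$. Define
\begin{equation}\label{c}
\Gamma(s,t)=\frac{(1+st)^2}{1+st^2},\qquad
c(F,b)=\sup_{\substack{r\ge b,\ r>0\\0<t\le1}}\Gamma\Big(\frac{F(r)}{F(tr)},\,t\Big).
\end{equation}

\emph{The meaning of $\Gamma$}: A vector $\bh$ with $K$ blocks of norm $r$ and $sK$ blocks of norm $tr$ has $\|\bh\|_{2,1}^2/\|\bh\|^2=\Gamma(s,t)K$. The two groups have equal cost when $s=F(r)/F(tr)$.

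\emph{The range of $c$}: Taking $t=1$ gives $c\ge2$, and $tF(r)\le F(tr)$ gives $c\le4$. We will also use that $\Gamma(s,t)\le1+s$, and that $\Gamma$ increases with $s$ when $t\le1$.

\section{Recovery by the Global Minimum Point}
The following theorem identifies $c(F,b)$ as the threshold.

\begin{theorem}\label{main}
Fix an admissible $F$, $b\ge0$ and $\mu>0$, and let $K,D,N/K\to\infty$.
\begin{enumerate}
\item[1)] Suppose $\mu<c(F,b)$ and $m\le\mu KD$. Then eventually, for every $\bA\in\R^{m\times ND}$, there are $\bar\bx\in\mathcal X_b$ and $\bx$ with $\bA\bx=\bA\bar\bx$ and $J(\bx)<J(\bar\bx)$.
\item[2)] Suppose $\mu>c(F,b)$, $m\ge\mu KD$ and $\log(N/K)=o(D)$. If $\bA$ has independent $\mathcal N(0,1)$ entries, then with probability tending to one every $\bar\bx\in\mathcal X_b$ is the unique minimizer of (\ref{prob}) with $\by=\bA\bar\bx$.
\end{enumerate}
\end{theorem}

Part 1) comes from a statement that involves no cost function.

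\begin{theorem}\label{null}
Fix $s,t,\eps>0$, $p\in(0,1]$ and $0<\mu<\Gamma(s,t)$. Suppose that $K$, $D$ and $N/K$ exceed a constant depending only on these parameters, and that $m\le\mu KD$. Then for every $\bA\in\R^{m\times ND}$ there are $\bh\in\ker\bA$, disjoint sets $T,V$ and an integer $u\ge1$ such that
\begin{enumerate}
\item[(i)] $|T|\le K$, and at least $u$ blocks of $\bh_T$ have norm at least $1$;
\item[(ii)] $|V|\le su$ and $\|\bh_V\|_{2,1}\le stu$;
\item[(iii)] $\sum_{j\notin T\cup V}(\|\bh_j\|+\|\bh_j\|^p)\le\eps u$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{main}]
First, consider part 1). Choose $r,t$ as in (\ref{c}) and $0<s<F(r)/F(tr)$ with $\mu<\Gamma(s,t)$. By admissibility, $F(rw)\le C(w+w^p)$ for some $C$ and all $w\ge0$. Choose $\eps$ with $sF(tr)+C\eps<F(r)$, and apply Theorem \ref{null}. Concavity and (ii) bound the cost of $r\bh_V$ by $suF(tr)$. With (iii), this gives
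\[
\sum_{j\notin T}F(r\|\bh_j\|)\le suF(tr)+C\eps u<uF(r).
\]
Put $\bar\bx_j=-\max(r,b/\|\bh_j\|)\,\bh_j$ when $j\in T$ and $\bh_j\ne0$, and put $\bar\bx_j=0$ otherwise. Then $\bar\bx\in\mathcal X_b$. Adding $r\bh$ increases no block norm on $T$, and it cancels at least $u$ blocks of norm at least $r$. Hence $J(\bar\bx+r\bh)<J(\bar\bx)$.

Next, write $c=c(F,b)$. We show that for $\bar\bx\in\mathcal X_b$,
\begin{equation}\label{cone}
J(\bar\bx+\bh)\le J(\bar\bx)\quad\Longrightarrow\quad\|\bh\|_{2,1}^2\le cK\|\bh\|^2 .
\end{equation}
Let $\phi(r)=F(r)$ for $r\ge b$, and $\phi(r)=rF(b)/b$ for $r<b$. By concavity, changing a nonzero block of $\bar\bx$ by a vector of norm $r$ lowers its cost by at most $\phi(r)$. Moreover, for $r,t>0$,
\begin{equation}\label{pair}
0\le s\le\phi(r)/F(tr)\quad\Longrightarrow\quad\Gamma(s,t)\le c .
\end{equation}
Indeed, if $t\ge1$ then $s\le1$ and $\Gamma\le2$. If $t<1$ then $\phi(r)/F(tr)\le F(r')/F(tr')$ with $r'=\max(r,b)$, and $\Gamma$ increases with $s$.

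Write $r_j=\|\bh_j\|$ and discard the indices with $r_j=0$. Let $i$ run over the support of $\bar\bx$ and $j$ over its complement. The hypothesis of (\ref{cone}) gives $Q:=\sum_jF(r_j)\le P:=\sum_i\phi(r_i)$. If $Q=0$, then $\bh$ has at most $K$ nonzero blocks and (\ref{cone}) follows. Otherwise set $s_{ij}=Q\phi(r_i)/(PF(r_j))$, so that
\[
\|\bh\|_{2,q}=\sum_{i,j}\frac{F(r_j)}Q\,(r_i^q+s_{ij}r_j^q),\qquad q=1,2 .
\]
The Cauchy--Schwarz inequality and (\ref{pair}) now yield
\[
\frac{\|\bh\|_{2,1}^2}{\|\bh\|^2}\le\sum_{i,j}\frac{F(r_j)}Q\,\Gamma(s_{ij},r_j/r_i)\le cK .
\]

Finally, let $k=cK$ and $\mathcal S=\{\bh:\|\bh\|=1,\ \|\bh\|_{2,1}\le\sqrt k\}$. Gordon's inequality \cite{Gordon} gives
$\E\min_{\mathcal S}\|\bA\bh\|\ge\sqrt{m-1}-\E\max_{\mathcal S}\bg^*\bh$, where $\bg$ is a standard Gaussian vector. For $\tau=\sqrt D+\sqrt{2\log(N/k)}$, Gaussian concentration gives $\E(\|\bg_j\|-\tau)_+^2\le2k/N$. Thus
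\[
\E\max_{\mathcal S}\bg^*\bh\le\tau\sqrt k+\Big(\sum_j\E(\|\bg_j\|-\tau)_+^2\Big)^{1/2}\le(1+o(1))\sqrt{cKD}.
\]
The expected minimum therefore tends to infinity. The minimum is a $1$-Lipschitz function of $\bA$, so it is positive with probability tending to one. Together with (\ref{cone}), this proves part 2).
\end{proof}

\section{Null Vectors of an Arbitrary Matrix}
This section proves Theorem \ref{null}. It suffices to prove, for all small $\eps$ and with $K$ allowed to be real, the \emph{relaxed conclusion} consisting of (iii) and
\begin{enumerate}
\item[(i$'$)] $|T|\le(1+\eps)K$, and at least $u$ blocks of $\bh_T$ have norm at least $1-\eps$;
\item[(ii$'$)] $|V|\le(1+\eps)su$ and $\|\bh_V\|_{2,1}\le(1+\eps)stu$.
\end{enumerate}
Indeed, $\Gamma$ is continuous and $\mu<\Gamma(s,t)$. So we may apply the relaxed conclusion with a smaller $\eps$ to $K/(1+\eps)$, $s/(1+\eps)$, $(1-\eps)t$ and $(1+\eps)\mu$, and then divide $\bh$ by $1-\eps$.

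Suppose that the relaxed conclusion fails along a sequence of matrices with $K,D,N/K\to\infty$. The symbol $o(1)$ refers to this sequence. The zero matrix is not a counterexample, so after deleting dependent rows we may assume that $\bA$ has full row rank $m\ge1$.

\subsection{A regular family of column blocks}
The first lemma selects many blocks that look alike to every fixed quadratic form. It also turns approximate null vectors into exact ones.

\begin{lemma}\label{reg}
Fix $\delta_0\in(0,1)$ and let $D'=\lceil(1-\delta_0)D\rceil$. There are constants $L,C_0$, depending only on $\mu,\delta_0,p$, with the following property. If $\theta>0$ and $2^{-2-3/\theta}N\ge2$, there are a set $\Omega$ of at least $2^{-2-3/\theta}N$ indices, and for $j\in\Omega$ isometries $\bU_j\in\R^{D\times D'}$ and matrices $\bB_j\in\R^{m\times D'}$, such that:
\begin{enumerate}
\item[(a)] $\|\bB_j\|^2\le L$ and $\bC:=\frac K{|\Omega|}\sum_{j\in\Omega}\bB_j\bB_j^*\preceq\bI$.
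\item[(b)] For every symmetric $\bY$,
\[
\frac1{|\Omega|}\sum_{j\in\Omega}\big|K\tr(\bB_j^*\bY\bB_j)-\tr(\bY\bC)\big|\le3\sqrt\theta\,m\|\bY\| .
\]
\item[(c)] For every $\bx=(\bx_j)_{j\in\Omega}$ there is $\bz\in\R^{ND}$ with $\bA\bz=\sum_j\bA_j\bU_j\bx_j$ and
\[
\|\bz\|_{2,q}\le C_0K^{1-q/2}\|\bB\bx\|^q\quad\text{for }q\in\{p,1\},\qquad\text{where }\bB\bx=\textstyle\sum_j\bB_j\bx_j .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
First, we rescale the matrix. Let $L=\max(1,4\mu/\delta_0)$ and $\kappa=N^{-2/p}$. Over positive definite $D\times D$ matrices $\bL_1,\dots,\bL_N$, minimize
\[
\log\det\bH+\frac{LK}N\sum_j(\tr\bL_j-\log\det\bL_j),\qquad
\bH=\frac KN\sum_j\bA_j(\bL_j+\kappa\bI)\bA_j^* .
\]
The first term is bounded below and the second has compact sublevel sets, so a minimizer exists. It satisfies $\bA_j^*\bH^{-1}\bA_j=L(\bL_j^{-1}-\bI)$. Replacing $\bA$ by $\bH^{-1/2}\bA$, we may assume $\bH=\bI$. Then
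\[
\bL_j^{1/2}\bA_j^*\bA_j\bL_j^{1/2}=L(\bI-\bL_j),\qquad\bL_j\preceq\bI,\qquad
\frac1N\sum_j\tr(\bI-\bL_j)\le\frac m{LK}\le\frac{\delta_0D}4 .
\]
So for at least half of the indices, $\bL_j$ has at least $D'$ eigenvalues in $[1/2,1]$. For these indices let $\bU_j$ consist of $D'$ corresponding orthonormal eigenvectors, and put $\bA_j'=\bA_j\bU_j$. Then $\|\bA_j'\|^2\le L$ and $\bA_j'\bA_j'^*\preceq2\bA_j\bL_j\bA_j^*$.

Next, we select $\Omega$. Write $\bS_\Omega=\frac K{|\Omega|}\sum_{j\in\Omega}\bA_j'\bA_j'^*$. Start from a set of these indices whose size is a power of two and at least $N/4$. For this set $\bS_\Omega\preceq8\bI$, so $\log\det(\bI+\bS_\Omega)<3m$. Whenever passing to a subset of half the size lowers this nonnegative quantity by more than $\theta m$, do so. The process stops within $3/\theta$ steps. For the final set put $\bP=(\bI+\bS_\Omega)^{-1/2}$ and $\bB_j=\bP\bA_j'$. This gives (a).

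For signs $\chi_j=\pm1$ with zero sum, let $\bD=\frac K{|\Omega|}\sum_j\chi_j\bB_j\bB_j^*$. The stopping rule, applied to both halves, gives $\log\det(\bI\pm\bD)\ge-\theta m$. Hence
\[
\|\bD\|_{\rm F}^2\le-\log\det(\bI-\bD^2)\le2\theta m .
\]
Choose the signs by splitting the numbers $K\tr(\bB_j^*\bY\bB_j)$ at their median. Their mean absolute deviation from the median is then $\tr(\bY\bD)\le\sqrt{2\theta}\,m\|\bY\|$. The deviation from the mean is at most twice this, which proves (b).

Finally, we prove (c). Let $\bM=\bP[\bA_i\bL_i^{1/2},\ \bA_j']$, with $i$ uniform in $\{1,\dots,N\}$ and $j$ uniform in $\Omega$. Then $\|\bM\|^2\le2L$ and
\[
\bI=K\,\E\bM\bM^*+\frac{\kappa K}N\bP\bA\bA^*\bP .
\]
Given $\by\in\R^m$, take $k=\lceil12LK\rceil$ independent copies $\bM_l$ and set
\[
\mathbf c_l=\frac Kk\bM_l^*\by,\qquad\mathbf d=\frac{\kappa K}N\bA^*\bP\by,\qquad
\by'=\by-\sum_l\bM_l\mathbf c_l-\bP\bA\mathbf d .
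\]
Since $\E\by'=0$, we have $\E(\|\by'\|^2+\sum_l\|\mathbf c_l\|^2)\le(2L+1)K\|\by\|^2/k\le\|\by\|^2/4$. Fix an outcome that meets this bound. Also $\|\mathbf d\|^2\le\kappa\|\by\|^2$, so $\|\mathbf d\|_{2,q}\le N\kappa^{q/2}\|\by\|^q\le\|\by\|^q$. Each $\mathbf c_l$ contributes to at most two blocks, through the contractions $\bL_i^{1/2}$ and $\bU_j$. By H\"older's inequality, $\by-\by'=\bP\bA\bz'$ with
\[
\|\bz'\|_{2,q}\le\big((2k)^{1-q/2}+1\big)\|\by\|^q,\qquad\|\by'\|\le\|\by\|/2 .
\]
Start from $\by=\bB\bx$, repeat with $\by'$, and sum the geometric series. As $\bP$ is invertible, (c) follows.
\end{proof}

Fix $\delta_0$ with $\mu/(1-\delta_0)<\Gamma(s,t)$. Apply the lemma with $\theta\to0$ so slowly that $|\Omega|/K\to\infty$. From now on we write $D$ for $D'$ and $\mu$ for $\mu/(1-\delta_0)$, so that $m\le\mu KD$ still holds. We regard $(\bx_j)_{j\in\Omega}$ as a signal through the isometries $\bU_j$. Thus (c) says that $\bx-\bz\in\ker\bA$.

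\subsection{Choice of the large blocks}
We use four constants, chosen in this order: a small $\delta$ with $3\delta<\Gamma(s,t)-\mu$, a small $\eta$, a large $\lambda$, and a large integer $\ell$. Each may depend on the earlier ones and on $s,t,\eps,p,\mu,L,C_0$, but not on the position in the sequence.

Let $\nu=(1+s)K/|\Omega|=o(1)$, and consider parameters
\begin{equation}\label{dom}
0\le\pi_j\le\nu,\qquad\sum_{j\in\Omega}\pi_j=K,\qquad0\le w_j\le1/\delta .
\end{equation}
Independently for each $j\in\Omega$, put $j$ in $T$ with probability $\pi_j$, in $V$ with probability $\nu-\pi_j$, and in neither set otherwise. By Chebyshev's inequality, with probability $1-o(1)$,
\begin{equation}\label{size}
|T|=(1+o(1))K,\qquad|V|=(s+o(1))K .
\end{equation}

For $\sigma>0$, let $\bG=\sigma^{-1}(\bB_i^*\bB_j)_{i,j\in T\cup V}$. Its rank is at most $m$, and its law does not depend on $\pi$ or $w$. For every $\gamma>0$ we have $\sum_{i\in\mathbb Z}\min(2^i\gamma,2^{-i}/\gamma)\le4$. So we can fix $\sigma\in\{2^{-\ell-1},\dots,2^{-2\ell}\}$ for which the nonzero eigenvalues $\gamma$ of $\bG$ satisfy
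\begin{equation}\label{gap}
\E\sum_\gamma\min(\gamma,1/\gamma)\le4m/\ell .
\end{equation}
Passing to a subsequence, we take $\sigma$ constant. On the blocks in $T\cup V$ define
\begin{gather*}
\bW=\sum_{j\in T}w_j\bI_{\{j\}},\qquad\bX^0=\bG+\bI_V,\qquad\bX=\bX^0-\bW,\\
\bSig=\frac\lambda D\bX_-,\qquad\bR=\big((1-\delta)\bX_++\delta\bX^0+\eta\bI\big)^{-1}.
\end{gather*}
The null vector will be a corrected Gaussian vector with covariance $\bSig$. The matrix $\bR$ serves to count dimensions. We have $\|\bX_-\|\le1/\delta$, $0\prec\bR\preceq\eta^{-1}\bI$, and
\begin{equation}\label{Rinv}
\bR^{-1}=\bG+\bI_V-(1-\delta)\bW+(1-\delta)\bX_-+\eta\bI .
\end{equation}

Let $\E_{j\to T}$ and $\E_{j\to V}$ denote expectation over the other indices when $j$ is forced into $T$ or $V$. Put
\[
e_j=\E_{j\to T}\tr\bSig_{jj},\qquad f_j=\frac1D\E_{j\to T}\tr\bR_{jj},\qquad g_j=\frac1D\E_{j\to V}\tr\bR_{jj}.
\]
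These are continuous in $(\pi,w)$. Consider the map that adds $g_j$ to $\pi_j$, adds $1-e_j$ to $w_j$, and projects the result onto the compact convex set (\ref{dom}). By Brouwer's theorem it has a fixed point, which we use from now on. There, $\pi$ maximizes the linear form with coefficients $g_j$, and $w$ maximizes the one with coefficients $1-e_j$. With $\rho=\min\{g_j:\pi_j>0\}$, it follows that
\begin{gather}
g_j\ge\rho\ \text{ if }\pi_j>0,\qquad g_j\le\rho\ \text{ if }\pi_j<\nu,\label{order}\\
w_j(1-e_j)=\delta^{-1}(1-e_j)_+ .\label{slack}
\end{gather}

Write $\langle a\rangle=K^{-1}\sum_j\pi_ja_j$. Taking expectations in $\tr(\bSig\bX)=-\lambda\|\bX_-\|_{\rm F}^2/D$ and using (\ref{slack}), we obtain
\begin{equation}\label{energy}
\frac{\E\tr(\bSig\bX^0)}K+\frac{\lambda\,\E\|\bX_-\|_{\rm F}^2}{KD}+\frac{\langle(1-e)_+\rangle}\delta=\langle w\rangle\le\frac1\delta .
\end{equation}
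All three terms on the left are nonnegative. In particular, by the Cauchy--Schwarz inequality,
\begin{equation}\label{defect}
\frac{\langle e\rangle}\lambda\le\frac{\E\tr\bX_-}{KD}\le\sqrt{\frac{1+s}{\delta\lambda}} .
\end{equation}

\subsection{Counting dimensions}
We first check that the shift $\eta\bI$ in (\ref{Rinv}) has little effect.

\begin{lemma}\label{small}
If $\eta$ is small enough, then $\eta\,\E\tr\bR\le(2\delta+o(1))KD$.
\end{lemma}

\begin{proof}
Suppose that (\ref{size}) holds and that $\bX^0$ has at least $\delta KD$ eigenvalues below $\sqrt\eta$. In the span of their eigenvectors, take an extreme point $\bx$ of the set $\{\max_j\|\bx_j\|\le1\}$. At least $\delta K$ of its blocks have norm one. Otherwise a nonzero vector of the span would vanish on those blocks, and $\bx$ could be moved along it in both directions. Since $\sigma\le1$,
\[
\|\bB\bx\|^2+\|\bx_V\|^2\le\bx^*\bX^0\bx=O(\sqrt\eta K).
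\]
By Lemma \ref{reg}(c) there is $\bh\in\ker\bA$ with $\|\bh-\bx_T\|_{2,q}=O(\eta^{q/4}K)$ for $q\in\{p,1\}$. The implied constants depend only on $s$ and $C_0$. Only $O(\sqrt\eta K)$ of the unit blocks lie in $V$. For small $\eta$, the relaxed conclusion therefore holds with $u\ge\delta K/2$ and with the empty set in place of $V$. This contradicts our assumption.

So, on the event (\ref{size}), fewer than $\delta KD$ eigenvalues lie below $\sqrt\eta$. Since $\bR\preceq(\delta\bX^0+\eta\bI)^{-1}$, we get $\eta\tr\bR\le\delta KD+|T\cup V|D\sqrt\eta/\delta$. We require $(1+s)\sqrt\eta\le\delta^2$. The complementary event contributes $o(KD)$, because $\eta\tr\bR\le|T\cup V|D$ and $\E|T\cup V|^2=O(K^2)$.
\end{proof}

The next lemma is where the hypothesis $\mu<\Gamma(s,t)$ enters.

\begin{lemma}\label{weights}
If $\lambda$ and $\ell$ are large enough, then eventually $(1-\delta)\langle w\rangle<st^2$.
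\end{lemma}

\begin{proof}
In this proof, constants in $O(\cdot)$ may depend on $\delta$ and $\eta$, but not on $\lambda$, $\ell$ or $\sigma$. Suppose the claim fails. Choose $0\le v_j\le(1-\delta)w_j$ with $\langle v\rangle=st^2$, and set $a_j=1+v_jf_j\ge1$.

First, we bound $\tr(\bR\bG)$ from above. Let $\bZ=\bR^{-1}-\bG$, so that $\|\bZ\|=O(1)$. If $\bq$ is a unit eigenvector of $\bG$ with eigenvalue $\gamma>0$, then $\gamma\bR\bq=\bq-\bR\bZ\bq$. This gives $\|\bR\bq\|=O(1/\gamma)$, and then
\[
\gamma\bq^*\bR\bq=1-(\bR\bq)^*\bZ\bq\le1+O(1/\gamma).
\]
Also $\gamma\bq^*\bR\bq\le\gamma/\eta$. By (\ref{gap}), $\E\tr(\bR\bG)\le m+O(m/\ell)$. On the other hand, (\ref{Rinv}) gives
\[
\tr(\bR\bG)=\sum_{j\in T}\big(D+(1-\delta)w_j\tr\bR_{jj}\big)+\sum_{j\in V}(D-\tr\bR_{jj})-(1-\delta)\tr(\bR\bX_-)-\eta\tr\bR .
\]
Take expectations and divide by $KD$. Using (\ref{order}), (\ref{defect}) and Lemma \ref{small}, we find
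\begin{equation}\label{count}
\mu\ge\langle a\rangle+s(1-\rho)-2\delta-O(\lambda^{-1/2}+\ell^{-1})-o(1).
\end{equation}

Next, we compare $f_j$ with $g_j$. Fix the other indices and move $j$ from $T$ to $V$. Mark the new matrices by a prime, so that $\bX'=\bX+(1+w_j)\bI_{\{j\}}$. The map $\bX\mapsto-\bX_-$ is the projection onto a closed convex cone. The usual inequality for projections gives
\begin{equation}\label{firm}
\|\bX_--\bX'_-\|_{\rm F}^2\le\tr\big((\bX_--\bX'_-)(\bX'-\bX)\big)\le(1+w_j)\tr(\bX_-)_{jj}.
\end{equation}
Let $k_j=1+(1-\delta)w_j$ and $\bR''=(\bR^{-1}+k_j\bI_{\{j\}})^{-1}$. Block inversion gives $\bR''_{jj}=\bR_{jj}(\bI+k_j\bR_{jj})^{-1}$. By (\ref{Rinv}) and the resolvent identity,
\[
|\tr(\bR'-\bR'')_{jj}|\le\sqrt D\,\|\bR'-\bR''\|_{\rm F}\le\sqrt D\,\eta^{-2}\|\bX_--\bX'_-\|_{\rm F}.
\]
Apply Jensen's inequality to $x/(1+k_jx)$ and to the square root of (\ref{firm}). Since $k_j\ge1+v_j$, we obtain, whenever $\pi_j>0$,
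\[
\rho\le g_j\le\frac{f_j}{1+k_jf_j}+O\big(\sqrt{e_j/\lambda}\big)\le\frac{f_j}{a_j+f_j}+O\big(\sqrt{e_j/\lambda}\big).
\]
Multiplying by the bounded number $v_j(a_j+f_j)/a_j$ and rearranging gives
\[
\rho v_j\le(1-\rho)(1-1/a_j)+O\big(\sqrt{e_j/\lambda}\big).
\]
We average this and use (\ref{defect}):
\[
\rho st^2\le(1-\rho)\big(1-\langle1/a\rangle\big)+O(\lambda^{-1/4}).
\]

Finally, we combine the two estimates. For large $\lambda$ the last inequality forces $\rho<1$, so we may replace $\langle1/a\rangle$ by its lower bound $1/\langle a\rangle$. Put $y=(1+st^2)\langle a\rangle-1$, and note that $y\ge st^2\langle a\rangle>0$. The inequality becomes $1-\rho\ge st^2\langle a\rangle/y-O(\lambda^{-1/4})$. Hence
\[
\langle a\rangle+s(1-\rho)\ge\frac{(1+y)(1+s^2t^2/y)}{1+st^2}-O(\lambda^{-1/4})\ge\Gamma(s,t)-O(\lambda^{-1/4}).
\]
For large $\lambda$ and $\ell$ this contradicts (\ref{count}), because $\mu<\Gamma(s,t)-3\delta$.
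\end{proof}

\subsection{Concentration of the block energies}
Lemma \ref{weights} and (\ref{energy}) control the expected energy $e_j$ of a block in $T$. We now show that its energy hardly depends on which other blocks were drawn.

\begin{lemma}\label{conc}
$\E\sum_{j\in T}|\tr\bSig_{jj}-e_j|=o(K)$.
\end{lemma}

\begin{proof}
Here constants may depend on all the fixed parameters, including $\sigma$. Since $\pi_j\le\nu$, it suffices to show the following for $\varphi(x)=x_-$: with $j$ forced into $T$, the mean absolute deviation of $D^{-1}\tr\varphi(\bX)_{jj}$, averaged over $j\in\Omega$, tends to zero.

The spectrum of $\bX$ lies in $[-1/\delta,\infty)$. On this interval, the closed linear span of the functions $1/(x+a)$ with $a\ge1+1/\delta$ is an algebra, by partial fractions. By the Stone--Weierstrass theorem it contains every continuous function that vanishes at infinity. It is therefore enough to treat $\varphi(x)=1/(x+a)$ for one fixed such $a$.

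Let $\bQ_l=\bB_l\bB_l^*/(a-w_l)$ for $l\in T$, let $\bQ_l=\bB_l\bB_l^*/(a+1)$ for $l\in V$, and let $\bQ_l=0$ otherwise. With no index forced, define
\[
\bY=\Big(\sigma\bI+\sum_l\bQ_l\Big)^{-1},\qquad
\psi_j=\frac1D\tr\big((a-w_j)\bI+\bB_j^*\bY\bB_j\big)^{-1}.
\]
If $j\notin T\cup V$, block inversion shows that $\psi_j$ is the value of $D^{-1}\tr\varphi(\bX)_{jj}$ after $j$ is forced into $T$. This event has probability $1-\nu$, and both quantities lie in $[0,1]$. So it remains to show that the average of $\operatorname{Var}\psi_j$ tends to zero.

Let $\bY_l$ be $\bY$ with the term $\bQ_l$ omitted, and put $\bN_l=\bY_l-\bY\succeq0$. This matrix has rank at most $D$, and
\[
\bN_l=\bY\bQ_l\bY+\bY\bQ_l\bY_l\bQ_l\bY\preceq(1+L/\sigma)\bY\bQ_l\bY .
\]
Therefore $\sum_l\bN_l\preceq(1+L/\sigma)\sigma^{-1}\bI$. Since $a-w_j\ge1$, omitting $\bQ_l$ changes $\psi_j$ by at most $c_{jl}=D^{-1}\tr(\bB_j^*\bN_l\bB_j)$. These numbers satisfy $\sum_lc_{jl}=O(1)$.

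The Efron--Stein inequality \cite[Theorem 3.1]{BLM} states that a function $\psi$ of independent variables has $\operatorname{Var}\psi\le\sum_l\E(\psi-\psi^{(l)})^2$ whenever $\psi^{(l)}$ does not depend on the $l$th variable. Thus
\begin{equation}\label{ES}
\operatorname{Var}\psi_j\le\E\sum_lc_{jl}^2\le O(1)\,\E\max_lc_{jl}.
\end{equation}
Fix $T$ and $V$, and let $\bar c_l=\tr(\bN_l\bC)/(KD)=O(1/K)$. For any signs $\chi_l$, Lemma \ref{reg}(b) applied to $\sum_l\chi_l\bN_l$ gives
\[
\frac1{|\Omega|}\sum_j\Big|\sum_l\chi_l(c_{jl}-\bar c_l)\Big|=O(\sqrt\theta).
\]
The average of $|\sum_l\chi_lx_l|$ over all signs is at least $\max_l|x_l|$. Hence the average over $j$ of $\max_lc_{jl}$ is $O(\sqrt\theta+1/K)=o(1)$. With (\ref{ES}), this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{null}]
Draw $T$ and $V$, and then draw $\bx\sim\mathcal N(0,\bSig)$. By (\ref{energy}), Lemma \ref{weights} and Markov's inequality, with probability at least $\delta$,
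\begin{equation}\label{final}
\sigma^{-1}\|\bB\bx\|^2+\|\bx_V\|^2=\bx^*\bX^0\bx\le\frac{st^2K}{(1-\delta)^2}.
\end{equation}

Given $T$ and $V$, the variance of $\|\bx_j\|^2$ is $2\|\bSig_{jj}\|_{\rm F}^2\le2\lambda^2/(\delta^2D)=o(1)$. With Lemma \ref{conc}, this gives $\E\sum_{j\in T}|\|\bx_j\|^2-e_j|=o(K)$. By (\ref{energy}) and Lemma \ref{weights}, the indices with $e_j<1-\sqrt\delta$ have total $\pi$-mass $O(\sqrt\delta K)$. Here and below the implied constant depends only on $s$ and $t$. By the inequalities of Chebyshev and Markov, with probability $1-o(1)$ all but $O(\sqrt\delta K)$ indices $j\in T$ have $\|\bx_j\|^2\ge1-2\sqrt\delta$. Fix an outcome for which this, (\ref{size}) and (\ref{final}) all hold.

Let $\bh=\bx-\bz\in\ker\bA$, with $\bz$ from Lemma \ref{reg}(c). Since $\sigma\le2^{-\ell}$, (\ref{final}) gives $\|\bz\|_{2,1}+\|\bz\|_{2,p}\le\delta K$ when $\ell$ is large. So at most $\sqrt\delta K$ blocks of $\bz$ have norm above $\sqrt\delta$. It follows that $\bh_T$ has $u\ge(1-O(\sqrt\delta))K$ blocks of norm at least $1-3\sqrt\delta$. Moreover,
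\[
\|\bh_V\|_{2,1}\le\sqrt{|V|}\,\|\bx_V\|+\delta K\le\Big(\frac{st}{1-\delta}+\delta+o(1)\Big)K,
\]
and $\bh=-\bz$ outside $T\cup V$. For small $\delta$ these bounds give (i$'$), (ii$'$) and (iii). This contradicts the choice of the sequence.
\end{proof}

\section{Comparison of Cost Functions}
By Theorem \ref{main}, comparing admissible costs, each with its best matrix, amounts to evaluating (\ref{c}). All measurement counts in this section refer to the regime of that theorem.

\subsection{The BZAP cost}
With $\beta=\alpha b$, the constant is
\begin{equation}\label{bzap}
c(F_\alpha,b)=\begin{cases}(2-\beta/2)^2,&0\le\beta\le1,\\[2pt]
\big(1+\frac1{2\beta}\big)^2,&1\le\beta\le\frac{1+\sqrt2}2,\\[2pt]
2,&\beta\ge\frac{1+\sqrt2}2.\end{cases}
\end{equation}
To see this, rescale so that $\alpha=1$, fix $r$, and put $w=tr$. If $w\ge\min(r,1)$, then $F_1(r)/F_1(w)=1$ and $\Gamma\le2$. For $0<w\le\min(r,1)$, the substitution $z=1/(2-w)$ gives
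\[
\Gamma=\frac{(r+F_1(r)z)^2}{r^2+F_1(r)(2z-1)} .
\]
This is convex in $z$, so its supremum is at an endpoint. The endpoint $w\to0$ gives $(1+F_1(r)/(2r))^2$, which decreases with $r$. This proves (\ref{bzap}).

The stability theorem of \cite{LJG} assumes $\|\bar\bx_j\|>1/\alpha$ on the support. Since (\ref{bzap}) is continuous at $\beta=1$, the threshold for that class is $\frac94KD$. Below it, no matrix allows the ball to be removed from that theorem for all such signals, even without noise. A margin of about $21\%$ in the amplitudes lowers the threshold to $2KD$, which no decoder can beat.

\subsection{Other costs}
For $l_{2,p}$ minimization, $F(w)=w^p$ with $0<p\le1$, the constant does not depend on $b$:
\[
c=\sup_{0<t\le1}\frac{(1+t^{1-p})^2}{1+t^{2-p}} .
\]
It equals $4$ at $p=1$. At $p=1/2$ the maximum is at $\sqrt t=\sqrt3-1$, and $c=1+2/\sqrt3\approx2.155$.

One can also describe all admissible costs that are asymptotically as good as counting the nonzero blocks. Solving $\Gamma(s,t)\le2$ for $st$ shows that $c(F,b)=2$ if and only if
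\[
F(tr)\ge t\Big(1-t+\sqrt{1+(1-t)^2}\Big)F(r)\qquad\text{for all }r\ge b,\ 0<t\le1 .
\]
The factor on the right is $1-O((1-t)^2)$ as $t\to1$, so this forces $F$ to be constant on $[b,\infty)$. Thus saturation, as in (\ref{Fa}), is necessary. Every strictly increasing admissible cost has $c(F,b)>2$.

\section{Conclusion}
For each fixed admissible cost and amplitude bound, we have found the leading term of the least number of measurements for uniform recovery by global minimization, when $K,D,N/K\to\infty$ and $\log(N/K)=o(D)$. Gaussian matrices attain it, and the lower bound holds without the last condition. The result is asymptotic, and it concerns the minimizer of (\ref{prob}) rather than the convergence of the BZAP iteration. The proof discards most column blocks, so it does not cover a fixed positive ratio $K/N$.

\end{document}
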